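# PARALLEL FACTOR ANALYSIS OF RANDOM TENSORS WITH LOGARITHMICALLY MANY SLICES, ALMOST UP TO THE UNIQUENESS BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $(n\times n\times K)$ tensors that are sums of $R$ independent random rank-1 terms, with Gaussian vectors in the two long modes and uniform unit vectors in the short mode. For $R\geqslant nK/2$ the tensor does not determine its terms. We show that, for fixed $\varepsilon>0$ and $C_0\varepsilon^{-2}\log n\leqslant K\leqslant(\log n)^2$, the terms can with high probability be computed to any accuracy whenever $R\leqslant(1-\varepsilon)nK/2$. The cost is $2^{O(K)}$ times a polynomial, so it is polynomial when $K$ is proportional to $\log n$.

## 1. INTRODUCTION

Parallel Factor Analysis (PARAFAC) writes an $(I_1\times I_2\times I_3)$ tensor as a shortest sum of rank-1 terms:
$$\mathcal T=[\![A,B,C]\!]=\sum_{r=1}^R a_r\circ b_r\circ c_r. \tag{1}$$
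A parameter count shows that generic terms cannot be unique if $R$ exceeds
$$R_{\max}=I_1I_2I_3/(I_1+I_2+I_3-2).$$
If all dimensions are at least 3, generic terms are unique for $R\leqslant R_{\max}-\max_jI_j$ [1]. The question is how much of this range an efficient algorithm can reach.

De Lathauwer [2] treats two cases by simultaneous matrix decompositions. In Case 1, two dimensions are at least $R$. In Case 2, one dimension is at least $R$, and the problem is reduced to Case 1. Generic guarantees for this reduction are given in [3, 4].

We study the remaining case, in which $R$ exceeds all three dimensions. Algebraic methods for it appear in [5, 6, 7, 8]. For generic $(n\times n\times K)$ tensors with $K\leqslant n$, the best polynomial-time guarantee is $R\leqslant(2-\varepsilon)n$, and Koszul–Young flattenings cannot pass $2n$ [8]. Random $(n\times n\times n)$ tensors can be decomposed up to rank $n^{3/2}$, apart from logarithmic factors [9, 10]. This falls short of $R_{\max}$ by a factor of about $\sqrt n$. There is evidence that going further takes superpolynomial time [11], and a corresponding trade-off is given in [12].

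We show that this gap disappears for random tensors with logarithmically many slices. There $R_{\max}\sim nK/2$, and we reach $(1-\varepsilon)nK/2$ in polynomial time. We know of no earlier polynomial-time method that approaches $R_{\max}$ in a format where $R_{\max}$ is much larger than every dimension.

Several ingredients have earlier sources.

- A grid on the sphere of a short mode is used in [13] to compute tensor norms. The singular values of a spiked random matrix are described in [14].
- Our main iteration is a form of approximate message passing [15, 16]. Near-optimal thresholds for such iterations were observed in matrix recovery [17], and tree expansions are used to analyze them in [18, 19]. Those analyses concern a matrix with independent entries and do not cover (1).
- Our operator estimates are finite-dimensional versions of the Fock space description of large matrices [20], the free Wick calculus [21, 22], and Haagerup's inequality [23, 21].

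Section 2 states the theorem and the algorithm. Sections 3 and 4 develop the tools, and Section 5 completes the proof.

## 2. CASE 3: $R>$ MAX$(I_1,I_2,I_3)$

Let $I_1=I_2=n$ and $I_3=K$. We assume that $a_r,b_r\sim N(0,I_n/n)$, that $c_r$ has the uniform distribution $\mu$ on the unit sphere of $\mathbb R^K$, and that all these vectors are independent. We count real arithmetic operations, and a singular value decomposition counts as polynomially many.

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Fix $\varepsilon\in(0,1)$ and let $C_0\varepsilon^{-2}\log n\leqslant K\leqslant(\log n)^2$.*

*(a) Let $R\leqslant(1-\varepsilon)nK/2$. There is a randomized algorithm that, given $\mathcal T$, $R$ and $\delta\in(0,1)$, returns all terms of (1), up to order, with Frobenius error at most $\delta$. It succeeds with probability $1-o(1)$ as $n\to\infty$ and uses $2^{O(K)}\mathrm{poly}(n,\log(1/\delta))$ operations.*

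*(b) If $R\geqslant nK/2$, then almost surely $\mathcal T$ has a continuum of essentially different decompositions into $R$ terms.*

By [1], the decomposition in (a) is almost surely the unique PARAFAC of $\mathcal T$ for large $n$. Part (b) is the parameter count. The summation map is defined on a manifold of dimension $R(2n+K-2)>n^2K$. It has locally constant rank almost everywhere, so almost every point lies on a fiber of positive dimension. The rest of the paper proves (a).

For a tensor $\mathcal E$ with slices $E_k$, put $\mathcal E(x)=\sum_kx_kE_k$, and let $\mathcal E^T$ have slices $E_k^T$. The spectral norm is $\|\cdot\|$. If $D_k$ is the diagonal matrix holding row $k$ of $C$, the Khatri–Rao product $U\odot C$ consists of the blocks $UD_k$.

We may assume $\varepsilon\leqslant1/50$. Put
$$\sigma^2=(1-\varepsilon)/2,\qquad \kappa=\exp\big(-(\log\log n)^{3/2}\big).$$
We may also assume $R=\lfloor\sigma^2nK\rfloor$, since the algorithm can add random terms of its own and remove them afterwards. The constants $\eta$ and $t_*$ below depend only on $\varepsilon$.

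**Step 1 (third factor).** In a $10^{-3}$-net of the sphere, keep the points with $\|\mathcal T(x)\|\geqslant1+\sigma^2-10^{-5}$. Group those that agree within $0.02$ up to sign, and take one point from each group. Starting from $\varrho=0.01$, replace each such point by the maximizer of $\|\mathcal T(x)\|$ over a $\varrho/4$-net of the cap of radius $\varrho$ around it, and halve $\varrho$. Stop when $\varrho\leqslant\kappa$. Call the results $\hat c_r$.

**Step 2 (starting values).** Put $q_0=1-\sigma^2$. Let $a_r^0,b_r^0$ be the dominant pair of singular vectors of $\mathcal T(\hat c_r)$, multiplied by $q_0^{-1/2}$. Write $A_t,B_t$ for the matrices with columns $a_r^t,b_r^t$. Put $A_{-1}=A_0$, $B_{-1}=B_0$ and $\mathcal E_0=\mathcal T$.

**Step 3 (interference cancellation).** For $t=0,\dots,t_*-1$ compute
$$\begin{aligned}
\mathcal E_{t+1}&=\mathcal T-q_t^2[\![A_t,B_t,\hat C]\!]+2\sigma^2q_t\,\mathcal E_t,\\
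a_r^{t+1}&=\mathcal E_{t+1}(\hat c_r)\,b_r^t+q_ta_r^t-\sigma^2(1-q_t^2)\,a_r^{t-1},\\
b_r^{t+1}&=\mathcal E_{t+1}(\hat c_r)^Ta_r^t+q_tb_r^t-\sigma^2(1-q_t^2)\,b_r^{t-1},
\end{aligned}\tag{2}$$
where
$$q_{t+1}^{-1}-1=\sigma^2(1+q_t)\,(q_t^{-1}-1). \tag{3}$$
Call the last iterates $\hat A,\hat B$.

**Step 4 (refinement).** Let $\Omega$ be the convex set of triples $\xi=(A',B',C')$ with
$$\|(A'-\hat A)\odot\hat C\|\leqslant\eta,\qquad\|(B'-\hat B)\odot\hat C\|\leqslant\eta,\qquad|c'_r-\hat c_r|\leqslant K^{-3},$$
and $a_r'-\hat a_r\perp\hat a_r$, $c_r'-\hat c_r\perp\hat c_r$ for all $r$. Put $F(\xi)=[\![A',B',C']\!]$. Starting from $(\hat A,\hat B,\hat C)$, repeatedly replace $\xi$ by a minimizer $\xi'\in\Omega$ of $\|\mathcal T-F(\xi)-F'(\xi)(\xi'-\xi)\|_F$.

The number $q_t^{-1}-1$ will be the limiting squared error of $a_r^t$. By (3) it tends to zero because $2\sigma^2<1$, which is asymptotically the same condition as the parameter count.

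## 3. NORM ESTIMATES

Put $\alpha=\sigma^2K$ and $d=\lceil(\log\log n)^2\rceil$, so that $(\log n)^{O(d)}=n^{o(1)}$. A quantity is *negligible* if it is $O((\log n)^{-j})$ for every $j$. Let $\theta=c_0\varepsilon$, with $c_0$ a small absolute constant.

For $C_0$ large, the tail bound for spherical caps and Hoeffding's inequality give, with probability $1-o(1)$,
$$|\langle c_r,c_s\rangle|\leqslant\theta\quad(r\neq s),\qquad\frac1n\sum_s\phi(c_s)=\alpha\int\phi\,d\mu+O(n^{-1/2+o(1)})\tag{4}$$
for all monomials $\phi$ of degree at most $d^2$. We fix such a $C$. In particular, $CC^T/n=\sigma^2I+o(1)$.

We regard the entries of $A$ and $B$ as multiplication operators on the $L^2$ space of their distribution. Multiplication by a standard Gaussian variable equals $\partial+\partial^*$, where $\partial$ is the derivative in that variable and $[\partial_e,\partial_f^*]=\delta_{ef}$. Hence, for $X\in\{A,B\}$,
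$$X=L_X+M_X,\qquad L_X=n^{-1/2}(\partial^{X*}_{ir})_{i,r},\qquad M_X=n^{-1/2}(\partial^X_{ir})_{i,r}.$$
The matrices $L_X,M_X^*$ raise the degree of a polynomial, and $M_X,L_X^*$ lower it.

Let $\ell=\lceil(\log n)^{10}\rceil$. Operator norms, written $\|\cdot\|_\circ$, are taken on vectors of polynomials of degree $O(\ell)$. No operator below changes degrees by more than $(\log n)^3$, so these estimates can be multiplied and transposed.

**Lemma 1** *Let $X$ have at most $n^3$ rows and columns, and let its entries be polynomials in $A,B$ of degree at most $(\log n)^3$. Let $\beta$ be the norm of its compression to polynomials of degree at most $\ell$. Then $\|X\|\leqslant(1+o(1))\beta$, except with probability $\exp(-(\log n)^4)$.*

*Proof.* For $p=\lceil(\log n)^6\rceil$ we have
$$\mathbb E\operatorname{tr}(X^TX)^p=\sum_j\langle e_j\otimes1,(X^TX)^p\,e_j\otimes1\rangle\leqslant n^3\beta^{2p},$$
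because all intermediate degrees are at most $\ell$. Apply Markov's inequality at $(1+1/\log n)\beta$. ∎

We apply this lemma to $\exp(O((\log n)^3))$ matrices in all, and assume that all the conclusions hold.

For diagonal $D$ and $X,Y\in\{A,B\}$, the following relations hold in $\|\cdot\|_\circ$:
$$L_X^*L_X=I+O(\ell/n),\qquad M_XDM_Y^*=\delta_{XY}\frac{\operatorname{tr}D}{n}I+O(\ell\|D\|/n).\tag{5}$$
Indeed, after commuting the derivatives, the remainders have entries $n^{-1}\sum_i\partial^{X*}_{is}\partial^X_{ir}$ and $n^{-1}\sum_sD_{ss}\partial^{Y*}_{js}\partial^X_{is}$. Each remainder has the form $n^{-1}\sum_{e,f}Z_{ef}\otimes\partial_e^*\partial_f$. The block matrix $(Z_{ef})$ has at most one nonzero entry in each row and column, equal to $1$ or to some $D_{ss}$. Now use $\sum_f\|\partial_f\psi\|^2\leqslant\deg(\psi)\|\psi\|^2$.

It follows that $\|L_X\|_\circ\leqslant1+o(1)$ and $\|M_X\|_\circ\leqslant K$. Moreover,
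$$\|M_Xe_r\|_\circ,\ \|e_i^TL_X\|_\circ=O(\sqrt{\ell/n}).\tag{6}$$
The first bound is (5) with $D=e_re_r^T$. The second follows directly from the same degree inequality.

**Lemma 2** *For unit $x$, put $t=\max_s|\langle c_s,x\rangle|$ and $N_r(x)=\mathcal T(x)-\langle c_r,x\rangle a_rb_r^T$. Uniformly in $x$ and $r$, in both norms,*
$$\|\mathcal T(x)\|\leqslant\max_{0\leqslant y\leqslant1}\big(t(1-y^2)+2\sigma y\big)+2\sqrt\theta+o(1),$$
$$\|N_r(x)\|\leqslant2\sigma+\max_{s\neq r}|\langle c_s,x\rangle|+o(1).$$

*Proof.* Both matrices have the form $ADB^T$ with $\operatorname{tr}D^2/n\leqslant\sigma^2+o(1)$. For unit vectors $\psi,\psi'$ put $p=L_A^*\psi$ and $p'=L_B^*\psi'$. By (5),
$$\langle\psi,ADB^T\psi'\rangle=\langle p,Dp'\rangle+\langle p,DM_B^*\psi'\rangle+\langle DM_A^*\psi,p'\rangle+o(1),$$
and $\|DM_X^*\|_\circ\leqslant\sigma+o(1)$. This gives the second bound.

For the first, let $S=\{s:|\langle c_s,x\rangle|>2\sqrt\theta\}$. By (4), $4\theta|S|\leqslant1+\theta|S|$, so $|S|$ is bounded. By (6), the rows of $DM_X^*$ in $S$ contribute $o(1)$. Let $y$ be the mean of the norms of $p$ and $p'$ outside $S$. The last two inner products sum to at most $2\sigma y+o(1)$, and the first is at most $t(1-y^2)+2\sqrt\theta+o(1)$.

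Lemma 1, applied on a $1/n$-net of the sphere, gives the bounds for the spectral norm. ∎

In particular, $\|N_r(x)\|\leqslant3$ for all unit $x$, and
$$\|N_r(x)\|\leqslant\rho:=1.45\qquad\text{if }|x-c_r|\leqslant0.02.\tag{7}$$

**Lemma 3** *Let $F_r$ be a product of $k\leqslant(\log n)^2$ factors, alternately $N_r(\cdot)$ and $N_r(\cdot)^T$. Suppose that at $j$ prescribed places the argument is a prescribed coordinate vector, and that elsewhere it is $c_r$. Then the matrix with columns $F_ra_r$ has norm at most $3^j\rho^{k-j}(\log n)^{O(1)}$. The same holds with $b_r$ in place of $a_r$.*

*Proof.* Put $\beta=3^j\rho^{k-j}$. We bound $\sum_r\|a_r^TF_r^T\psi\|^2$ for a unit vector $\psi$, using $a_r^T=(L_Ae_r)^*+(M_Ae_r)^*$. By (6), the second part contributes $O(R\ell\beta^2/n)$.

Let $\Pi_r$ project onto the Hermite polynomials that involve $a_r$. The first part annihilates functions that do not depend on $a_r$, and $F_r$ does not depend on $a_r$. Hence the first part contributes $O(\beta^2\sum_r\|\Pi_r\psi\|^2)=O(\ell\beta^2)$. Apply Lemma 1. ∎

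**Lemma 4** *Let $J(U,V,W)=[\![U,B,C]\!]+[\![A,V,C]\!]+[\![A,B,W]\!]$. If $w_r\perp c_r$ for all $r$, then*
$$\|J(U,V,W)\|_F^2+\theta^{-1}\sum_r\langle a_r,u_r\rangle^2\geqslant(\varepsilon/3)^2\,\|(U,V,W)\|_F^2.$$

*Proof.* Write the left side as $\|\tilde J(U,V,W)\|^2$. We first let $(U,V,W)$ be a unit vector with polynomial entries, and split $J$ into raising and lowering parts.

The lowering parts of the first two summands are $M_B\odot C$ and $M_A\odot C$, each tensored with an identity. By (4) and (5) each has norm at most $\sigma+o(1)$. Together they contribute at most $\sqrt2\sigma+o(1)$.

In the third summand, the terms with one lowering factor are $O(\sqrt{\ell/n})$, by (6) and $\|L_X\|_\circ\leqslant2$. The term with two lowering factors is $O(\sqrt R\,\ell/n)$. Both bounds are $o(1)$.

There remain the raising parts
$$Z_1=\sum_ru_r\circ L_Be_r\circ c_r,\qquad Z_2=\sum_rL_Ae_r\circ v_r\circ c_r,\qquad Z_3=\sum_rL_Ae_r\circ L_Be_r\circ w_r,$$
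where the operators act on the entries of $U,V,W$. By (5), their squared norms sum to $1+o(1)$. Since $w_r\perp c_r$, (5) also gives $\langle Z_1,Z_3\rangle=o(1)$ and $\langle Z_2,Z_3\rangle=o(1)$. Operators belonging to $A$ commute with those belonging to $B$, so
$$\langle Z_1,Z_2\rangle=\sum_{r,s}\langle c_r,c_s\rangle\,\big\langle(L_A^*u_r)_s,(L_B^*v_s)_r\big\rangle.$$
The terms with $r\neq s$ contribute at most $\theta/2+o(1)$ in absolute value. By (6), those with $r=s$ contribute at most $\omega+o(1)$, where $\omega^2=\sum_r\|a_r^Tu_r\|^2$. Therefore
$$\|Z_1+Z_2+Z_3\|^2+\theta^{-1}\omega^2\geqslant1-2\theta-o(1).$$
Subtracting the lowering parts gives
$$\|\tilde J(U,V,W)\|\geqslant\sqrt{1-2\theta}-\sqrt{1-\varepsilon}-o(1)\geqslant0.4\,\varepsilon-o(1).$$
The same estimates show $\|\tilde J\|_\circ\leqslant\Lambda$ for a constant $\Lambda=\Lambda(\varepsilon)$. Apply Lemma 1 to $\Lambda^2I-\tilde J^T\tilde J$. ∎

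## 4. EXPANSION IN PATHS AND TREES

### 4.1. Kernels

A *path* alternates between *index vertices*, each of type $A$ or $B$, and *label vertices*, each carrying a variable on the sphere. A *kernel* $f$ on a path is a polynomial in these variables. It may also depend on the types of the interior index vertices.

A monomial kernel with given types defines a matrix product, read from left to right. A label vertex with monomial $\phi$ gives $\operatorname{diag}(\phi(c_s))$. An edge leaving an index vertex of type $X$ gives $X$, and an edge entering it gives $X^T$.

For a vertex $v$, let $W_v(f)$ be this product with the edges to the left of $v$ replaced by their raising parts, and the other edges by their lowering parts. Put $W(f)=\sum_vW_v(f)$. Extend this linearly to sums over monomials, types and paths.

All our kernels have length and polynomial degree $O(d)$, and coefficients of total size $n^{o(1)}$. We say that $f$ *represents* a matrix $X$ if $\|X-W(f)\|_\circ\leqslant n^{-1/2+o(1)}$.

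The $k$-th *contraction* of $f$ and $f'$, for $k\geqslant0$, is defined as follows.

1. Join the end of the first path to the start of the second, and multiply the kernels.
2. Fold the $k$ edges on either side of the junction onto each other, identifying their vertices. The result is zero unless the types agree.
3. Delete the folded edges and the $k$ vertices that become isolated. Integrate each deleted variable against $\alpha\,d\mu$, and sum over deleted types.

**Lemma 5** *(i) If $f,f'$ represent $X,Y$, then the sum of their contractions represents $XY$.*

*(ii) Suppose that $f$ represents $X$ and that both ends of its paths are of the same kind and type. Then each diagonal entry of $X$ equals the one-vertex component of $f$, up to $n^{-1/2+o(1)}$. For a label vertex, this component is evaluated at the corresponding $c_r$.*

*Proof.* (i) In $W_v(f)W_{v'}(f')$, a string of lowering factors meets a string of raising factors. By (4) and (5) they cancel in pairs until one string is exhausted. The terms with exactly $k$ cancellations give each $W_{v''}$ of the $k$-th contraction exactly once. The errors are multiplied by at most $n^{o(1)}$.

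(ii) On a path with at least one edge, every $W_v(f)$ starts with a raising factor or ends with a lowering factor. Its diagonal entries are therefore small by (6). ∎

We need two classes of kernels.

- *Factor kernels* represent $(n\times R)$ matrices. Their paths run from an index vertex to a label vertex, called the *root*.
- *Tensor kernels* represent matrices $\mathcal E(x)$. Their paths run from an index vertex of type $A$ to one of type $B$, and they depend linearly on $x$.

In both classes we require invariance under simultaneous rotation of all variables, including $x$. The *degree* $m$ of a path is its number of label vertices other than the root. For $f=\sum_mf_m$ put
$$|f_m|^2=\alpha^m\sum_{\text{types}}\int f_m^2,\qquad|f|^2=\sum_m|f_m|^2,\qquad\|f\|_w=\sum_m(1+m)|f_m|.$$
The integral is with respect to $\mu$ in each variable. By invariance, any one variable may be held fixed instead. We use the same symbol for a matrix and its kernel. Lemma 5 gives
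$$\langle u_r,v_r\rangle=\langle U,V\rangle+O(n^{-1/2+o(1)})\tag{8}$$
for factor kernels of the same type.

Let $\mathcal E\cdot V$ be the matrix with columns $\mathcal E(c_r)v_r$. The constants in the next lemma do not depend on $K$.

**Lemma 6** *If $V$ is represented by a factor kernel, then $\|V\odot C\|\leqslant2\|V\|_w+o(1)$. Moreover,*
$$\|\mathcal E\cdot V\|_w\leqslant6\|\mathcal E\|_w\|V\|_w,\qquad\|[\![U,V,C]\!]\|_w\leqslant6\|U\|_w\|V\|_w.$$

*Proof.* Let $f$ be a component of degree $m$, with root variable $c$. The kernel of $V\odot C$ is $(f\,c_{(k)})_k$, where $c_{(k)}$ is the $k$-th coordinate of $c$.

Fix one of the $2m+2$ vertices $v$, together with its variable or type. View the kernel as an integral operator from the variables to the right of $v$ to the index $k$ and the variables to the left of $v$. Labels carry the measure $\alpha\,d\mu$, and types carry counting measure.

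By (4) and (5), two raising products $Y,Y'$ of equal length satisfy $Y^*Y'=gI+O(n^{-1/2+o(1)})$, where $g$ is the inner product of their kernels. Hence $\|W_v\|_\circ$ is at most the supremum of the norms of these integral operators, plus $n^{-1/4+o(1)}$. We claim that each of these norms is at most $|f|$.

If $v$ is a label vertex, the Hilbert–Schmidt norm equals $|f|$.

If $v$ is an index vertex, let $H$ be the operator with kernel $f$, so that $\|H\|_{HS}^2\leqslant\alpha|f|^2$. We need the largest eigenvalue of $\sum_kc_{(k)}H^*Hc_{(k)}$. This operator commutes with $SO(K)$ and has trace $\|H\|_{HS}^2$. There are two cases.

- Its top eigenspace contains a nontrivial irreducible representation. The eigenspace then has dimension at least $K$.
- Its top eigenspace contains an invariant unit vector $y$. The $K$ functions $c_{(k)}y$ are then orthogonal, with squared norm $1/K$.

In both cases the eigenvalue is at most $\|H\|_{HS}^2/K\leqslant\sigma^2|f|^2$. This proves the claim, and Lemma 1 gives the first assertion.

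Both products in the lemma are matrix products with $V\odot C$ or its transpose. Each contraction applies one of the operators above, or its adjoint, to the other kernel. If we weight all labels by $\alpha$ and sum over slices, a factor kernel has norm $\sqrt\alpha\,|\cdot|$ and a tensor kernel has norm $\sqrt K\,|\cdot|$. So each contraction has $|\cdot|$-norm at most $\sigma^{-1}$ times the product of the two norms. Components of degrees $m,m'$ have at most $2\min(m,m')+2$ contractions, each of degree at most $m+m'+1$. Summing gives the constant $4/\sigma<6$. ∎

### 4.2. The limit $K\to\infty$

Write $[U,V]$ and $[\mathcal E,V]$ for the zeroth contractions in $[\![U,V,C]\!]$ and $\mathcal E\cdot V$. *Trees* are the kernels generated from $A$ and $B$ by the brackets $[U,V]$, $[\mathcal E,V]$ and $[\mathcal E^T,U]$, where $U$ has type $A$ and $V$ has type $B$. For example, $\mathcal T=[A,B]$.

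A tree of degree $m$ is a product of $m$ inner products. These form a spanning tree on the labels, together with $x$ in the tensor case, so its norm is $\sigma^m$. The graph determines the bracketing. In $[U,V]$, the vertex $x$ has a single neighbor, which separates $U$ from $V$ on the path. In $[\mathcal E,V]$, the labels of $\mathcal E$ form the leftmost branch at the root.

For finitely many independent uniform unit vectors, the variables $\gamma=\sqrt K\langle c,c'\rangle$ of distinct pairs converge, with all moments, to independent standard Gaussians. Hence distinct trees are asymptotically orthogonal.

Let $\mathbb T$ be the space in which distinct trees are exactly orthogonal, completed in $\|\cdot\|_w$. In $\mathbb T$, the elements $A$ and $B$ are orthogonal to all brackets, and
$$\langle[U,V],[U',V']\rangle=\sigma^2\langle U,U'\rangle\langle V,V'\rangle,\qquad\langle[\mathcal E,V],[\mathcal E',V']\rangle=\langle\mathcal E,\mathcal E'\rangle\langle V,V'\rangle.\tag{9}$$

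**Lemma 7** *For fixed trees, the following identities hold up to $o(1)$ in $\|\cdot\|_w$, with inner products taken in $\mathbb T$.*

*(i) If $\mathcal E=[U,V]$ and $Y=[\mathcal E'^T,U']$, then*
$$\mathcal E\cdot Y=[\mathcal E,Y]+\langle V,Y\rangle U+\langle\mathcal E,\mathcal E'\rangle U'.$$
*For $Y=B$ the last term is absent.*

*(ii) If $U=[\mathcal E,V']$ and $V=[\mathcal E'^T,U']$, then*
$$[\![U,V,C]\!]=[U,V]+\sigma^2\langle V,V'\rangle\mathcal E+\sigma^2\langle U,U'\rangle\mathcal E'.$$
*For $U=A$ the second term is absent, and for $V=B$ the third term is absent.*

*Proof.* Consider a product of variables $\gamma$, integrated over some of the vertices. Its $L^2$ norm is bounded. It tends to zero if an edge at an integrated vertex occurs only once. To see this, write the squared norm with two independent copies of the integrated vertices and pass to the Gaussian limit.

We now examine the contractions with $k\geqslant1$.

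(i) Let the two trees have degrees $m,m'$, so that there are $m+m'$ edges in all.

Suppose that the fold ends at a label vertex. The powers of $\alpha$ in the norm then total $\alpha^{(m+m'-1)/2}$. So the term is $O(K^{-1/2})$ unless an edge has become a loop. This happens only when the root of $Y$ is identified with the neighbor of $x$ in $\mathcal E$. That contraction gives $\langle V,Y\rangle U+o(1)$.

Suppose that the fold ends at an index vertex. The powers now total $\alpha^{(m+m')/2}$. The term survives only if every edge at a deleted label belongs to both trees. The labels of $\mathcal E$ form a connected graph, so all of them must be deleted. They must also form an identical leftmost branch of $Y$. Thus $\mathcal E'=\mathcal E$, and the term equals $|\mathcal E|^2U'$.

(ii) There are $m+m'+1$ edges, one of which joins $x$ to the common root $c$. The vertex $c$ is deleted.

If the fold ends at a label vertex, the powers total $\alpha^{(m+m'+1)/2}$. The term tends to zero, because the edge between $x$ and $c$ occurs only once.

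If the fold ends at an index vertex, there is an extra factor of order $\sqrt K$. We integrate over $c$ first, using
$$\int\prod_i\sqrt K\langle c,v_i\rangle\,d\mu(c)=(1+o(1))\sum_{\text{pairings}}\ \prod_{\{i,j\}}\langle v_i,v_j\rangle.$$
A pair of distinct vertices contributes $K^{-1/2}\gamma$, and the pair containing $x$ is of this kind. So in a surviving term $x$ is paired with one neighbor $v$ of $c$, and every other neighbor of $c$ is common to both trees. As before, all remaining edges at deleted labels must occur in both trees. In particular, $v$ is not deleted.

Thus one tree is folded completely, and the other consists of an identical copy together with one extra leftmost branch. This means $V'=V$ or $U'=U$. Since $\alpha\int cc^Td\mu=\sigma^2I$, the term equals $\sigma^2|V|^2\mathcal E$ or $\sigma^2|U|^2\mathcal E'$, respectively. ∎

We say that kernels $f^{(n)}$ *converge* to $f\in\mathbb T$ if, for every $\zeta>0$, some finite combination $f'$ of trees satisfies $\|f-f'\|_w\leqslant\zeta$ in $\mathbb T$ and $\limsup_n\|f^{(n)}-f'\|_w\leqslant\zeta$. In that case $\|f^{(n)}\|_w\to\|f\|_w$.

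By Lemmas 6 and 7, both products preserve convergence. The limits obey the identities of Lemma 7 exactly, extended by linearity and continuity. The same holds with the types $A$ and $B$ exchanged.

## 5. ANALYSIS OF THE ALGORITHM

### 5.1. The dominant singular value

Put $P_0=A$ and $P_0'=B$, and define columns recursively by
$$p_{k+1,r}=N_r(c_r)\,p'_{k,r},\qquad p'_{k+1,r}=N_r(c_r)^Tp_{k,r}.$$
Then $P_{k+1}=\mathcal T\cdot P_k'-A\operatorname{diag}(\langle b_r,p'_{k,r}\rangle)$. By Lemma 5 and (8), for $k\leqslant d$ the matrix $P_k$ is represented by a factor kernel of degree at most $k$. By (7) and (8), $|P_k|\leqslant2\rho^k$, so
$$\|P_k\|_w\leqslant2(k+1)^{3/2}\rho^k.\tag{10}$$

Let $\tau_k$ be the tree obtained from $A$ or $B$ by $k$ alternating brackets with $\mathcal T$ and $\mathcal T^T$. We suppress its type. By Lemma 7, $P_k$ converges to $S^k\tau_0$, where
$$S\tau_0=\tau_1,\qquad S\tau_k=\tau_{k+1}+\sigma^2\tau_{k-1}\quad(k\geqslant1).$$
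Since $|\tau_k|=\sigma^k$, the operator $S$ is symmetric with norm at most $2\sigma$. Direct substitution gives, for $t>\sigma$,
$$(t+\sigma^2/t-S)^{-1}\tau_0=\sum_kt^{-k-1}\tau_k.\tag{11}$$

By Lemma 5(ii), for $2j\leqslant d$ the number $n^{-1}\operatorname{tr}(\mathcal T(x)\mathcal T(x)^T)^j$ is within $n^{-1/2+o(1)}$ of a constant $m_j$. By rotation invariance, $m_j$ does not depend on the unit vector $x$. Put
$$h(\lambda)=\sum_{2j\leqslant d}m_j\lambda^{-2j-1},\qquad1.47\leqslant\lambda\leqslant2.$$
Here $m_0=1$ and $m_j\geqslant-n^{-1/3}$, so $h'\leqslant-1/5$.

Let $|x-c_r|\leqslant0.02$ and $t=\langle x,c_r\rangle$. Put
$$\mathcal N=\begin{pmatrix}0&N_r(x)\\N_r(x)^T&0\end{pmatrix}.$$
Let $G(\lambda)$ be the $(2\times2)$ matrix of the bilinear form $(\lambda-\mathcal N)^{-1}$ on the vectors $(a_r,0)$ and $(0,b_r)$. Then, uniformly,
$$G=hI+O(\kappa^3),\qquad G'=h'I+O(\kappa^3).\tag{12}$$
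To prove this, expand the resolvent in powers of $\mathcal N/\lambda$. By (7), the powers above $d$ contribute $O(\kappa^3)$. The vectors $a_r,b_r$ are independent of $\mathcal N$. So the Hanson–Wright inequality, with a union bound over a $1/n$-net of values of $x$, replaces the remaining forms by normalized traces. Restoring the rank-1 term changes these traces by $n^{-1+o(1)}$.

Taking $x=c_r$ also shows that $m_j\to\langle\tau_0,S^{2j}\tau_0\rangle$. By (11), for $t$ in the present range,
$$h(t+\sigma^2/t)\to1/t,\qquad-h'(1+\sigma^2)\to1/q_0.\tag{13}$$

A singular triplet $(\lambda,u,v)$ of $\mathcal T(x)=t\,a_rb_r^T+N_r(x)$ with $\lambda>\rho$ is characterized by
$$(u,v)=t(\lambda-\mathcal N)^{-1}(\beta a_r,\beta'b_r),\qquad\beta=\langle b_r,v\rangle,\quad\beta'=\langle a_r,u\rangle.\tag{14}$$
This has a nonzero solution if $t(G_{12}+\sqrt{G_{11}G_{22}})=1$. By (12), (13) and continuity, such a $\lambda$ exists in $[1.47,2]$. It is the largest singular value, because the second one is at most $\|N_r(x)\|$. Hence
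$$h(\|\mathcal T(x)\|)=1/t+O(\kappa^3),\qquad\|\mathcal T(x)\|=t+\sigma^2/t+o(1).\tag{15}$$

### 5.2. Steps 1 and 2

The maximum in Lemma 2 is nondecreasing in $t$, and it equals $t+\sigma^2/t$ for $t\geqslant\sigma$. If $x$ is at distance at least $0.01$ from every $\pm c_r$, then
$$\|\mathcal T(x)\|\leqslant1+\sigma^2-2\cdot10^{-5}+2\sqrt\theta+o(1),$$
so $x$ is discarded. By (15), the net point nearest to each $c_r$ is kept. By (4), the groups therefore correspond exactly to the $R$ terms.

Changing the signs of two vectors in an estimated term changes all later iterates by the same signs. We may therefore choose signs as convenient.

Suppose that the current point is within $\varrho\geqslant\kappa$ of $c_r$. Then some candidate is within $\varrho/4$ of $c_r$. Since $h$ is decreasing, (15) shows that the maximizer has $t\geqslant1-\varrho^2/32-O(\kappa^3)$. It is thus within $\varrho/2$ of $c_r$. So Step 1 ends with $|\hat c_r-c_r|\leqslant\kappa$, after $2^{O(K)}\mathrm{poly}(n)$ operations.

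Define $\lambda_*$ by $h(\lambda_*)=1$, and put $\beta_*=(-h'(\lambda_*))^{-1/2}$. By (13), $\lambda_*\to1+\sigma^2$ and $\beta_*\to q_0^{1/2}$.

Take $x=\hat c_r$ in (14). By (15), $\lambda-\lambda_*$ is negligible. Taking the inner product of (14) with $(a_r,0)$ and using (12) shows that $\beta-\beta'$ is negligible. Taking norms then shows that $\beta-\beta_*$ is negligible, after a choice of sign.

Now expand (14) in powers of $\mathcal N$. The $k$-th power produces the matrix $\hat P_k$, defined like $P_k$ but with $N_r(\hat c_r)$. Substitute
$$N_r(\hat c_r)=N_r(c_r)+\sum_l(\hat c_r-c_r)_l\,N_r(e_l)$$
and apply Lemma 3 to every resulting product. The coefficients act as diagonal matrices on the right, so their dependence on the data does no harm. For $k\leqslant(\log n)^2$ we obtain
$$\|P_k\|\leqslant\rho^k(\log n)^{O(1)},\qquad\|\hat P_k-P_k\|\leqslant\big((\rho+3K\kappa)^k-\rho^k\big)(\log n)^{O(1)}.$$
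For larger $k$, (7) gives $\|\hat P_k\|\leqslant2\sqrt R\,\rho^k$. Consequently $A_0$ is at negligible distance, in spectral norm, from
$$A_0^\sharp=q_0^{-1/2}\beta_*\sum_{k\leqslant d}\lambda_*^{-k-1}P_k.$$
The same holds for $B_0$ and the analogous matrix $B_0^\sharp$. By (10) and (11), the kernels of $A_0^\sharp$ and $B_0^\sharp$ converge to $\sum_k\tau_k$, of the respective type.

### 5.3. Step 3

Run (2) from $A_0^\sharp,B_0^\sharp$, with $C$ in place of $\hat C$. A fixed number of steps involves $(\log n)^{O(1)}$ products, each of a bounded number of matrices of norm $(\log n)^{O(1)}$. So these iterates stay at negligible spectral distance from the actual ones. By Section 4 they are represented by kernels that converge in $\mathbb T$.

In the rest of this subsection, $A_t,B_t,\mathcal E_t$ denote the limits. We claim that
$$A_t=A+[\mathcal E_t,B_{t-1}],\qquad B_t=B+[\mathcal E_t^T,A_{t-1}],\qquad|A_t|^2=\langle A_t,A_{t-1}\rangle=q_t^{-1},\tag{16}$$
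with the same inner products for $B_t$, and that
$$\mathcal E_{t+1}=[A,B]-q_t^2[A_t,B_t],\qquad|\mathcal E_{t+1}|^2=\langle\mathcal E_{t+1},\mathcal E_t\rangle=\sigma^2(1-q_t^2).\tag{17}$$

For $t=0$, (16) follows from $A_0=\sum_k\tau_k$. Assume (16) up to $t$ and (17) below $t$. Lemma 7(ii) gives
$$[\![A_t,B_t,C]\!]=[A_t,B_t]+2\sigma^2q_t^{-1}\mathcal E_t.$$
With (2), this is the first identity in (17). The inner products follow from (9) and $\langle A_t,A\rangle=1$. For instance, for $t\geqslant1$,
$$\langle\mathcal E_{t+1},\mathcal E_t\rangle=\sigma^2\big(1-q_t^2-q_{t-1}^2+q_t^2q_{t-1}^2q_t^{-2}\big)=\sigma^2(1-q_t^2).$$
Next, Lemma 7(i) gives
$$\mathcal E_{t+1}\cdot B_t=[\mathcal E_{t+1},B_t]+A-q_tA_t+\sigma^2(1-q_t^2)A_{t-1}.$$
With (2), this yields $A_{t+1}=A+[\mathcal E_{t+1},B_t]$. By (9), both $|A_{t+1}|^2$ and $\langle A_{t+1},A_t\rangle$ equal $1+\sigma^2(1-q_t^2)/q_t$. By (3) this is $q_{t+1}^{-1}$, which completes the induction.

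Thus $|A_t-A|^2=q_t^{-1}-1\leqslant(1-\varepsilon)^t$. To use Lemma 6 we need convergence in the stronger norm $\|\cdot\|_w$. For $1\leqslant z<2$, put
$$u_t(z)=\sum_mz^m|(A_t-A)_m|^2.$$
Then $u_0=\sigma^2z/(1-\sigma^2z)$, and (9), (16), (17) give
$$u_{t+1}=\sigma^2z\big((1-q_t^2)^2+q_t^4(2u_t+u_t^2)\big)(1+u_t).$$
Since $1-q_t^2\leqslant2u_t$, we obtain
$$u_{t+1}\leqslant(1-\varepsilon)\,z\,(1+3u_t)^2\,u_t.$$
Choose $t_0$ with $u_{t_0}(1)<\varepsilon/20$. By continuity, there is $z\in(1,1+\varepsilon/4)$ with $u_{t_0}(z)<\varepsilon/20$. From then on $u_t(z)$ decreases geometrically. The Cauchy–Schwarz inequality gives
$$\|A_t-A\|_w^2\leqslant u_t(z)\sum_m(1+m)^2z^{-m}\longrightarrow0.$$
By Lemma 6, for any $\eta>0$ we can therefore fix $t_*$ such that, for large $n$,
$$\|(\hat A-A)\odot C\|\leqslant\eta/10,\qquad\|(\hat B-B)\odot C\|\leqslant\eta/10.\tag{18}$$

### 5.4. Step 4

We use three elementary bounds:
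$$\|[\![U,V,W]\!]\|_F\leqslant\|U\|_F\|V\odot W\|,\qquad\|V\odot W\|\leqslant\|V\|\max_r|w_r|,\qquad\|V\|\leqslant K\|V\odot\hat C\|.\tag{19}$$
The second is Schur's inequality for the entrywise product of two Gram matrices. The third follows from $V=\sum_k(V\hat D_k)\hat D_k$.

By (18), each column of $\hat A-A$ has norm at most $\eta/10$. Rescale the true vectors, without changing the rank-1 terms, so that they satisfy the two orthogonality conditions of $\Omega$. For small $\eta$, the factors for $a_r$ and $b_r$ lie within $\eta/5$ of $1$, and the factor for $c_r$ differs negligibly from $1$. By Lemma 6, $\|A\odot C\|$ and $\|B\odot C\|$ are at most $2+o(1)$. Hence the rescaled triple $\xi^*=(A^*,B^*,C^*)$ lies in $\Omega$.

Let $\Delta=(U,V,W)$ be a difference of two points of $\Omega$. Then $|\langle a_r,u_r\rangle|\leqslant\eta|u_r|$ and $|\langle c_r,w_r\rangle|\leqslant\kappa|w_r|$. Also, $F'(\xi^*)$ differs from $J$ only by a rescaling of columns by factors $1+O(\eta)$. If $\eta$ is small compared with $\varepsilon\sqrt\theta$, Lemma 4 gives
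$$\|F'(\xi^*)\Delta\|_F\geqslant(\varepsilon/5)\|\Delta\|_F.\tag{20}$$

Consider one step $\xi\mapsto\xi'$, and put $\Delta=\xi-\xi^*$ and $\Delta'=\xi'-\xi^*$. Define
$$\mathcal R_1=F(\xi^*)-F(\xi)+F'(\xi)\Delta,\qquad\mathcal R_2=(F'(\xi)-F'(\xi^*))\Delta'.$$
Expanded about $\xi^*$, these are sums of a bounded number of expressions $[\![\cdot,\cdot,\cdot]\!]$, each with at least two arguments taken from $\Delta$ or $\Delta'$. Put $s=\|\Delta\|_F+\|\Delta'\|_F$.

- If the third argument is $C^*$, the first bound in (19) gives $O(\eta s)$.
- Otherwise the third argument has columns of norm at most $2K^{-3}$, and one of the other two arguments is a difference. Then (19) gives $O(s/K^2)$.

So $\|\mathcal R_1\|_F+\|\mathcal R_2\|_F=O(\eta s)$.

Since $\xi^*$ is feasible, the minimality of $\xi'$ gives $\|\mathcal R_1-F'(\xi)\Delta'\|_F\leqslant\|\mathcal R_1\|_F$. With (20),
$$(\varepsilon/5)\|\Delta'\|_F\leqslant2\|\mathcal R_1\|_F+\|\mathcal R_2\|_F=O(\eta s).$$
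For $\eta$ small enough, this implies $\|\Delta'\|_F\leqslant\|\Delta\|_F/2$.

Hence $O(\log(n/\delta))$ steps suffice. Each step is a convex program of polynomial size, and $\Omega$ contains a ball of inverse polynomial radius in its affine hull. The ellipsoid method solves it to accuracy $\delta/\mathrm{poly}(n)$ in polynomial time, which only adds a term of that order to the last inequality. This proves Theorem 1. ∎

## 6. CONCLUSION

For random tensors with a sufficiently large logarithmic number of slices, polynomial-time PARAFAC is possible up to any fixed fraction, less than one, of the uniqueness bound. In this regime the rank exceeds every dimension by a factor of order $\log n$. The condition $2R/(nK)<1$ governs the contraction in (3), the conditioning in Lemma 4 and, asymptotically, the parameter count.

The result concerns the random model of Section 2, in which the terms have nearly equal norms. It does not cover generic factors or a bounded number of slices. At the smallest admissible $K$ the cost is $n^{O(1/\varepsilon^2)}$, with large constants coming from Step 1, and we make no claim of practical efficiency.

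## 7. REFERENCES

[1] C. Bocci, L. Chiantini, and G. Ottaviani, "Refined methods for the identifiability of tensors," *Ann. Mat. Pura Appl.*, vol. 193, 2014.

[2] L. De Lathauwer, "Parallel factor analysis by means of simultaneous matrix decompositions," in *Proc. IEEE CAMSAP*, 2005.

[3] N. Johnston, B. Lovitz, and A. Vijayaraghavan, "Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond," in *Proc. FOCS*, 2023.

[4] J. Dastidar, T. Weicht, and A.S. Wein, "Improving the threshold for finding rank-1 matrices in a subspace," arXiv:2504.17947.

[5] I. Domanov and L. De Lathauwer, "Canonical polyadic decomposition of third-order tensors: reduction to generalized eigenvalue decomposition," arXiv:1312.2848.

[6] P. Koiran, "An efficient uniqueness theorem for overcomplete tensor decomposition," arXiv:2404.07801.

[7] S. Sivan, "Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization," arXiv:2609.13693.

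[8] P.K. Kothari, A. Moitra, and A.S. Wein, "Overcomplete tensor decomposition via Koszul–Young flattenings," arXiv:2411.14344.

[9] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," in *Proc. FOCS*, 2016.

[10] B. Kivva and A. Potechin, "Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS," arXiv:2011.09416.

[11] A.S. Wein, "Average-case complexity of tensor decomposition for low-degree polynomials," arXiv:2211.05274.

[12] A.V. Jha, D. Mazzali, and J. Xu, "Tensor decomposition beyond the spectral threshold," arXiv:2612.07768.

[13] H. Hu, B. Jiang, and Z. Li, "Complexity and computation for the spectral norm and nuclear norm of order three tensors with one fixed dimension," arXiv:2212.14775.

[14] F. Benaych-Georges and R.R. Nadakuditi, "The singular values and vectors of low rank perturbations of large rectangular random matrices," *J. Multivariate Anal.*, vol. 111, 2012.

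[15] D.L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci. USA*, vol. 106, 2009.

[16] J.T. Parker, P. Schniter, and V. Cevher, "Bilinear generalized approximate message passing, Part I: Derivation," *IEEE Trans. Signal Processing*, vol. 62, 2014.

[17] E. Romanov and M. Gavish, "Near-optimal matrix recovery from random linear measurements," *Proc. Natl. Acad. Sci. USA*, vol. 115, 2018.

[18] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, vol. 25, 2015.

[19] C. Jones and L. Pesenti, "Fourier analysis of iterative algorithms," arXiv preprint, 2024.

[20] R. Gopakumar and D.J. Gross, "Mastering the master field," *Nucl. Phys. B*, vol. 451, 1995.

[21] P. Biane and R. Speicher, "Stochastic calculus with respect to free Brownian motion and analysis on Wigner space," *Probab. Theory Related Fields*, vol. 112, 1998.

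[22] A. Guionnet, V.F.R. Jones, and D. Shlyakhtenko, "Random matrices, free probability, planar algebras and subfactors," in *Quanta of Maths*, Amer. Math. Soc., 2010.

[23] U. Haagerup, "An example of a non nuclear C*-algebra, which has the metric approximation property," *Invent. Math.*, vol. 50, 1979.
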